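# A hidden delay line explains the optimal frequency of linear feedback networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A random recurrent network represents some input frequencies better than others. Susman, Mastrogiuseppe, Brenner and Barak found that a large linear reservoir with coupling strength $g<1$ has an optimal frequency $\omega^*=\sqrt{1-g^2}$. There, its response has the highest dimensionality, the widest spread of phases and the best conditioning. They also found that feeding back the least-squares readout creates no instability. We give a short and complete proof of these results. In a suitable basis and a geometrically weighted norm, the reservoir is a small perturbation of a delay line, so its response is a geometric sequence. Each measure of quality is then a monotone function of one number, and the optimum is the minimum of $\omega+(1-g^2)/\omega$. The proof needs no averages of matrix powers, no differentiation and no theorem on the spectra of random matrices. It also establishes the optimum of the phase spread, which was originally located numerically.

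## 1 Introduction

In reservoir computing, a fixed random network is driven by a signal, and a linear readout of its activity is trained to reproduce that signal. The readout then replaces the input, and the network runs on its own [1, 2]. Success requires a driven response that is rich enough to be decoded, and a closed loop that is stable.

Susman et al. [3] analyzed both requirements for a linear Gaussian reservoir with a sinusoidal target. Following Schuessler et al. [4], they expand the response in powers of the connectivity matrix and average the resulting double series term by term. They find the optimal frequency by differentiating explicit expressions for the dimensionality and for an angle, and they evaluate the phase spread by numerical integration. Stability is deduced from a quadratic equation valid at infinite network size.

To make this calculation a proof, one must control the tail of the series and exclude stray eigenvalues. The circular law does neither. The usual route combines the Bai–Yin bound on the norms of matrix powers [5] with a moment calculation for each retained term, as in [6] and [7, Section 2.1]. A recent study of reservoirs controls the tail through strong convergence to a circular element [8]. Both routes import theorems that are much harder than the result at hand.

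In this work, we show that this machinery can be avoided. A classical change of basis turns the reservoir into a chain with forward links of strength at most about $g$, together with many weak backward links. Giving exponentially more weight to later positions in the chain makes the backward links negligible. This single estimate confines the spectrum and determines the response (Section 2.2). The optimal frequency (Section 2.3) and closed-loop stability (Section 2.4) follow from it directly.

## 2 Results

### 2.1 The linear feedback network and its optimal frequency

We consider the model of [3],

$$
\dot{\mathbf x}=-\mathbf x+\mathbf J\mathbf x+\mathbf m\,u(t),
$$

with $N$ units and independent weights $J_{jk}\sim\mathcal N(0,g^2/N)$ and $m_j\sim\mathcal N(0,1)$. For $\lambda$ outside the spectrum of $\mathbf J$, define

$$
\mathbf x_\lambda:=(\lambda\mathbf I-\mathbf J)^{-1}\mathbf m .
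$$

Given $\omega>0$, set $\lambda_\pm=1\pm i\omega$ and write $\mathbf x_\pm:=\mathbf x_{\lambda_\pm}=\mathbf v_+\mp i\mathbf v_-$, with $\mathbf v_\pm$ real. The periodic response to $u=\cos\omega t$ is the ellipse $\mathbf v_+\cos\omega t+\mathbf v_-\sin\omega t$.

Let $\mathbf V=(\mathbf v_+\ \mathbf v_-)$, and let $\nu_1\ge\nu_2$ be the eigenvalues of the $2\times2$ matrix $C^R=\mathbf V^\top\mathbf V$. Five quantities describe the representation in [3]:

- the dimensionality $d=(\nu_1+\nu_2)^2/(\nu_1^2+\nu_2^2)$;
- the condition number $c=\nu_1/\nu_2$;
- the angle $\theta$ between $\mathbf v_+$ and $\mathbf v_-$;
- the ratio of norms $r=\|\mathbf v_-\|/\|\mathbf v_+\|$;
- the phase spread $\Sigma^2$.

To define the last one, take the centered Gaussian law on the complex plane with the same second moments as the entries of $\mathbf x_+$. Then $\Sigma^2$ is its mean squared phase, measured from the major axis and reduced modulo $\pi$ to $(-\pi/2,\pi/2]$.

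The loop is closed by setting $u=\mathbf n^\top\mathbf x$, with the least-squares readout

$$
\mathbf n=\mathbf V\,(C^R)^{-1}\begin{pmatrix}1\\0\end{pmatrix}. \tag{1}
$$

Throughout, $\top$ denotes transposition without complex conjugation, and

$$
\varepsilon:=1-g^2,\qquad D:=(\varepsilon-\omega^2)^2+4\omega^2=(\varepsilon+\omega^2)^2+4g^2\omega^2 . \tag{2}
$$

The main result of [3] is developed there over several sections. We collect it in one statement.

**Theorem.** *Fix $0<g<R<1$. Almost surely, the following hold for every $\omega>0$ as $N\to\infty$.*

*(i) For large $N$, all eigenvalues of $\mathbf J$ lie in $|\lambda|<R$. Moreover,*

$$
\frac{\|\mathbf v_+\|^2}{N}\to\frac{\varepsilon^2+(2-\varepsilon)\omega^2}{(\varepsilon+\omega^2)D},\qquad
\frac{\|\mathbf v_-\|^2}{N}\to\frac{\omega^2(2-\varepsilon+\omega^2)}{(\varepsilon+\omega^2)D},\qquad
\frac{\mathbf v_+\cdot\mathbf v_-}{N}\to\frac{\omega}{D}. \tag{3}
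$$

*(ii) The quantities $d$, $1/c$, $\theta$ and $\Sigma^2$ have deterministic limits. Each limit increases strictly with $\omega$ up to*

$$
\omega^*=\sqrt{1-g^2}
$$

*and decreases strictly afterwards. At fixed $\omega$, each increases strictly with $g$. The ratio $r$ tends to $1$ if and only if $\omega=\omega^*$.*

*(iii) For large $N$, the matrix $\mathbf J+\mathbf m\mathbf n^\top$ has simple eigenvalues at $1\pm i\omega$, and its other $N-2$ eigenvalues lie in $|\lambda|<R$.*

### 2.2 Open loop: the reservoir as a delay line

We number coordinates from $0$ to $N-1$ and put $\delta=5\sqrt{(\log N)/N}$. Constants in $O(\cdot)$ depend only on $g$ and $R$.

Householder reduction gives an orthogonal matrix $\mathbf Q$ such that

$$
\mathbf Q^\top\mathbf m=\|\mathbf m\|\,\mathbf e_0,\qquad \mathbf H:=\mathbf Q^\top\mathbf J\mathbf Q=\mathbf B+\mathbf U .
$$

The only non-zero entries of $\mathbf B$ are the forward links $B_{k,k-1}=b_k$. Each $b_k$ is the length of a vector of $N-k$ independent $\mathcal N(0,g^2/N)$ variables. The matrix $\mathbf U$ is upper triangular, with $\mathcal N(0,g^2/N)$ entries on and above the diagonal. Hence, almost surely for all large $N$,

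$$
|U_{jk}|\le\delta,\qquad \Big|b_k-g\sqrt{1-k/N}\Big|\le\delta,\qquad \Big|\frac{\|\mathbf m\|}{\sqrt N}-1\Big|\le\delta \tag{4}
$$

for all $j$ and $k$. These standard facts are proved in Appendix 4.1. The rest of the proof is deterministic.

**A weighted norm.** Although $\mathbf U$ has small entries, its Euclidean operator norm is not small. We therefore set $\rho=\sqrt{R/g}>1$ and use the norm

$$
\|\mathbf y\|_\rho:=\sum_k\rho^k|y_k|\ \ge\ \|\mathbf y\| .
$$

The induced operator norm is $\|\mathbf M\|_\rho=\max_k\sum_j\rho^{\,j-k}|M_{jk}|$. Since $U_{jk}=0$ for $j>k$, Eq. (4) gives

$$
\|\mathbf U\|_\rho\le\delta\,(1+\rho^{-1}+\rho^{-2}+\cdots)=O(\delta),\qquad \|\mathbf B\|_\rho\le\rho\,(g+\delta). \tag{5}
$$

Thus $\|\mathbf H\|_\rho\le\sqrt{gR}+O(\delta)$, and $\sqrt{gR}<R$. For large $N$, all eigenvalues of $\mathbf J$ therefore lie in $|\lambda|<R$. In addition, for $|\lambda|\ge R$,

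$$
\|(\mathbf I-\mathbf H/\lambda)^{-1}\|_\rho\le\frac1{1-\|\mathbf H\|_\rho/R}=O(1). \tag{6}
$$

**The response.** For $|\lambda|\ge R$, let $\mathbf w$ have entries $w_k=(g/\lambda)^k$. This is the response profile of an ideal delay line whose links all equal $g$. It satisfies $\rho^k|w_k|\le\rho^{-k}$, so $\|\mathbf w\|_\rho=O(1)$.

Entry $0$ of $(\mathbf I-\mathbf B/\lambda)\mathbf w$ is $1$, and entry $k\ge1$ is $(1-b_k/g)\,w_k$. By Eq. (4), $|1-b_k/g|\le\delta/g+k/N$. Consequently,

$$
\|(\mathbf I-\mathbf H/\lambda)\mathbf w-\mathbf e_0\|_\rho\le\sum_{k\ge1}\Big(\frac\delta g+\frac kN\Big)\rho^{-k}+\frac{\|\mathbf U\|_\rho\|\mathbf w\|_\rho}{R}=O(\delta).
$$

Applying the inverse in Eq. (6), we obtain

$$
\frac{\lambda\,\mathbf Q^\top\mathbf x_\lambda}{\sqrt N}=\frac{\|\mathbf m\|}{\sqrt N}\,(\mathbf I-\mathbf H/\lambda)^{-1}\mathbf e_0=\mathbf w+O(\delta)
$$

in the weighted norm, and hence in the Euclidean norm. The overlap of two responses is now a geometric series:

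$$
\frac{\lambda\mu}{N}\,\mathbf x_\lambda^\top\mathbf x_\mu=\sum_{k<N}\Big(\frac{g^2}{\lambda\mu}\Big)^k+O(\delta)=\frac1{1-g^2/(\lambda\mu)}+O(\delta).
$$

The last fraction has modulus at least $1/2$, so

$$
\boxed{\ \frac{\mathbf x_\lambda^\top\mathbf x_\mu}{N}=\frac{1+O(\delta)}{\lambda\mu-g^2}\qquad\text{uniformly for }|\lambda|,|\mu|\ge R.\ } \tag{7}
$$

### 2.3 Open loop: one number controls the representation

**Shape of the trajectory.** Define

$$
\eta_N:=\frac{\mathbf x_-^\top\mathbf x_-}{\mathbf x_+^\top\mathbf x_-}=\frac{\|\mathbf v_+\|^2-\|\mathbf v_-\|^2+2i\,\mathbf v_+\cdot\mathbf v_-}{\|\mathbf v_+\|^2+\|\mathbf v_-\|^2},\qquad \kappa_N:=|\eta_N| .
$$

In signal processing, such a ratio is called a circularity quotient [9]. From its definition,

$$
C^R=\frac{\mathbf x_+^\top\mathbf x_-}{2}\begin{pmatrix}1+\operatorname{Re}\eta_N&\operatorname{Im}\eta_N\\ \operatorname{Im}\eta_N&1-\operatorname{Re}\eta_N\end{pmatrix}. \tag{8}
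$$

The eigenvalues of this matrix are proportional to $1\pm\kappa_N$. Using also $\cot\theta=\mathbf v_+\cdot\mathbf v_-/\sqrt{\det C^R}$, we read off

$$
d=\frac2{1+\kappa_N^2},\qquad c=\frac{1+\kappa_N}{1-\kappa_N},\qquad \cot\theta=\frac{\operatorname{Im}\eta_N}{\sqrt{1-\kappa_N^2}},\qquad r^2=\frac{1-\operatorname{Re}\eta_N}{1+\operatorname{Re}\eta_N}. \tag{9}
$$

**Spread of phases.** Along its principal axes, the Gaussian law that defines $\Sigma^2$ has coordinates proportional to $(\sqrt{\nu_1}\,\xi_1,\sqrt{\nu_2}\,\xi_2)$, where $\xi_1,\xi_2$ are independent standard normal variables. Therefore

$$
\Sigma^2=\mathbb E_\xi\Big[\arctan^2\Big(\frac{\xi_2}{\sqrt c\,\xi_1}\Big)\Big].
$$

The integrand is bounded, and it is continuous and strictly decreasing in $c$. So $d$, $1/c$ and $\Sigma^2$ are all continuous, strictly decreasing functions of $\kappa_N$.

**The optimal frequency.** By Eq. (7),

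$$
\frac{\mathbf x_+^\top\mathbf x_-}{N}\to\frac1{\varepsilon+\omega^2},\qquad
\eta_N\to\eta:=\frac{\varepsilon+\omega^2}{\varepsilon-\omega^2-2i\omega}=\frac{(\varepsilon+\omega^2)(\varepsilon-\omega^2+2i\omega)}{D}.
$$

Substituting in Eq. (8) gives Eq. (3), which completes part (i).

The limit of $\kappa_N$ is $\kappa=(\varepsilon+\omega^2)/\sqrt D$. By the second form of $D$ in Eq. (2),

$$
\boxed{\ \frac1{\kappa^2}=1+\Big(\frac{2g}{\omega+\varepsilon/\omega}\Big)^2.\ } \tag{10}
$$

The angle is governed by the same number. Indeed, $\sqrt{1-\kappa^2}=2g\omega/\sqrt D$ and $\operatorname{Im}\eta=2\omega\kappa/\sqrt D$, so Eq. (9) gives

$$
\cot\theta\to\kappa/g .
$$

The function $\omega+\varepsilon/\omega$ decreases strictly up to $\omega=\sqrt\varepsilon=\omega^*$ and increases strictly afterwards. By Eq. (10), so does $\kappa$. At fixed $\omega$, raising $g$ lowers $\varepsilon$, and hence strictly lowers both $\kappa$ and $\kappa/g$. This proves the claims on $d$, $1/c$, $\theta$ and $\Sigma^2$. Finally, $r\to1$ exactly when $\operatorname{Re}\eta=0$, that is, when $\omega^2=\varepsilon$. This proves part (ii).

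### 2.4 Closing the loop: counting the outliers

Since $\kappa<1$, the matrix $C^R/N$ has an invertible limit. The readout in Eq. (1) is thus defined for large $N$, and it has the form

$$
\mathbf n=\frac{\alpha_N\,\mathbf x_++\bar\alpha_N\,\mathbf x_-}{N},
$$

where $\alpha_N$ converges to some $\alpha\in\mathbb C$. We will not need the value of $\alpha$. Eq. (1) also gives $\mathbf V^\top\mathbf n=(1,0)^\top$, which says that $\mathbf n^\top\mathbf x_\pm=1$.

By the determinant formula for a rank-one perturbation,

$$
F_N(\lambda):=\frac{\det(\lambda\mathbf I-\mathbf J-\mathbf m\mathbf n^\top)}{\det(\lambda\mathbf I-\mathbf J)}=1-\mathbf n^\top\mathbf x_\lambda . \tag{11}
$$

In particular $F_N(\lambda_\pm)=0$, so $\lambda_\pm$ are closed-loop eigenvalues. By Eq. (7), $F_N$ converges uniformly on $|\lambda|\ge R$ to

$$
F(\lambda)=1-\frac{\alpha}{\lambda_+\lambda-g^2}-\frac{\bar\alpha}{\lambda_-\lambda-g^2}
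=\frac{(\lambda-\lambda_+)(\lambda-\lambda_-)}{(\lambda-g^2/\lambda_+)(\lambda-g^2/\lambda_-)} .
$$

To see the second equality, put $F$ over the displayed denominator. Its numerator is then a monic quadratic, which vanishes at $\lambda_\pm$ because every $F_N$ does.

Both zeros of $F$ lie outside the circle $|\lambda|=R$, and both poles lie inside. Hence $F$ has winding number $-2$ along this circle. By uniform convergence, so does $F_N$ for large $N$. The denominator in Eq. (11) has all $N$ of its zeros inside the circle. By the argument principle, the numerator has $N-2$ zeros there, and its remaining two are $\lambda_\pm$. This proves part (iii). $\blacksquare$

The leak term shifts all eigenvalues by $-1$. The closed loop therefore sustains an oscillation of frequency $\omega$, and all its other modes decay exponentially.

## 3 Discussion

The proof explains why the different measures of [3] select the same frequency. Dimensionality, conditioning and phase spread are functions of $\kappa_N$ already at finite size, and the angle joins them in the limit. At the optimum, Eq. (10) gives $\kappa=\omega^*$, so the best limiting values are

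$$
d=\frac{2}{2-g^2},\qquad c=\frac{1+\omega^*}{1-\omega^*},\qquad \sin\theta=g .
$$

Eq. (7) also gives $\kappa_N=\kappa+O(\delta)$ uniformly in $\omega$. The frequencies that optimize $d$, $c$ and $\Sigma^2$ in an individual network thus converge almost surely to $\omega^*$.

The model, the limiting overlaps, the value of $\omega^*$ and the stability statement are due to Susman et al. [3], building on [4]. The tools we use also have clear precedents. Householder reduction of Gaussian matrices goes back to Trotter [10] and to Silverstein [11], who combined it with Gershgorin's theorem for Wishart matrices. The non-symmetric form used here appears in Krishnapur and Virág [12]. Geometric rescaling is the textbook way to shrink the upper part of a triangular matrix [13, Lemma 5.6.10]. Counting outliers through the limit of Eq. (11) follows Tao [6]. The view of recurrent networks as hidden feedforward chains is familiar from [14, 15].

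The closest earlier argument that we know is that of Chen, Greenbaum and Trogdon [16]. Studying GMRES for complex Gaussian matrices, they show that each fixed corner of $\mathbf H$ tends to a shift. For resolvent bounds, they turn to results on information-plus-noise matrices. The step added here is Eq. (5), which controls all of $\mathbf H$ at once. It also reproves the Gaussian case of Geman's bound on the spectral radius [17] (see [18] for general entries). We know of no earlier use of this combination, though it is elementary enough to have been noticed before.

Our argument uses the Gaussian law of the weights, which is also assumed in [3]. It concerns the exact theory of the linear network with the least-squares readout. The step from the condition number to the training error is a prediction that [3] tests by simulation, and we do not claim to prove it. Nor do we treat other training rules or non-linear networks.

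## 4 Appendix

### 4.1 Reduction to a chain

In this section, we recall the classical construction of $\mathbf Q$ [12, 16] and prove Eq. (4).

First conjugate $\mathbf J$ by an orthogonal matrix that depends only on $\mathbf m$ and sends $\mathbf m$ to $\|\mathbf m\|\mathbf e_0$. Since $\mathbf J$ is independent of $\mathbf m$, its law is unchanged.

Now proceed through $k=0,\dots,N-2$. Suppose that the columns before column $k$ vanish below the subdiagonal. Suppose also that, conditionally on them, the remaining columns have independent $\mathcal N(0,g^2/N)$ entries. Call the top $k+1$ entries of column $k$ $U_{0k},\dots,U_{kk}$. Its other $N-k-1$ entries form a Gaussian vector, whose length we call $b_{k+1}$.

Choose an orthogonal matrix, depending only on this vector, that fixes $\mathbf e_0,\dots,\mathbf e_k$ and sends the vector to $b_{k+1}\mathbf e_{k+1}$. Conjugation by this matrix leaves the earlier columns unchanged and puts column $k$ in the required form. It multiplies the block of later columns on both sides by orthogonal matrices determined by column $k$, which preserves the conditional Gaussian law of that block. This completes the induction. The final column is the last column of $\mathbf U$.

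For Eq. (4), we use Gaussian concentration [19, Theorems 3.20 and 5.6]: a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. The length $\chi_n$ of a standard Gaussian vector in $\mathbb R^n$ therefore has mean between $\sqrt{n-1}$ and $\sqrt n$, and

$$
\mathbb P\big(|\chi_n-\sqrt n|>1+t\big)\le2e^{-t^2/2}.
$$

Apply this with $t=3\sqrt{\log N}$ to

$$
\sqrt N\,|U_{jk}|/g\sim\chi_1,\qquad \sqrt N\,b_k/g\sim\chi_{N-k},\qquad \|\mathbf m\|\sim\chi_N .
$$

For $N\ge3$ there are at most $N^2$ such variables, and $(2+t)/\sqrt N\le\delta$. So Eq. (4) fails with probability at most $2N^{-5/2}$. These probabilities are summable, and the Borel–Cantelli lemma gives the claim.

### 4.2 Gaussian statistics of single units

As in [3], we defined $\Sigma^2$ through a Gaussian law. The theorem needs nothing more, but we check here that this law does describe the units.

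For orthogonal $\mathbf O$, the pair $(\mathbf O\mathbf J\mathbf O^\top,\mathbf O\mathbf m)$ has the law of $(\mathbf J,\mathbf m)$. Hence $\mathbf O\mathbf V$ has the law of $\mathbf V$. Write $\mathbf V=\mathbf W(C^R)^{1/2}$, where $\mathbf W$ has orthonormal columns, and take $\mathbf O$ uniformly distributed and independent of $\mathbf V$. Then $\mathbf O\mathbf W$ is a uniform orthonormal pair, independent of $C^R$. It follows that $\mathbf V$ has the law of

$$
\boldsymbol\Gamma\,\big(\boldsymbol\Gamma^\top\boldsymbol\Gamma/N\big)^{-1/2}\big(C^R/N\big)^{1/2},
$$

where $\boldsymbol\Gamma$ is an independent $N\times2$ matrix of standard normal variables.

The two $2\times2$ factors converge, the first one to the identity. By the law of large numbers, the empirical distribution of the rows of $\mathbf V$ converges weakly, in probability, to the centered Gaussian law with covariance $\lim C^R/N$. The squared phase modulo $\pi$ is bounded, and it is jointly continuous in the reference axis and the non-zero point. The major axis converges because $\kappa>0$. The mean squared phase of the actual units therefore converges in probability to the same limit as $\Sigma^2$.
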